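# THIRD-ORDER AND RELATIVE ACCURACY OF SADDLEPOINT GIBBS SAMPLING FOR CONDITIONAL DISTRIBUTIONS IN GENERALIZED LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

This paper determines the error in the equilibrium distribution of the Gibbs sampler whose updates invert double saddlepoint approximations. The setting is $n$ replicates of a steep exponential family of fixed dimension, either lattice or with a density in some $L^p$, $p>1$. The conditioning statistic lies in a compact subset of the interior of its range. If the chain returns quickly enough from the edge of the sample space, its total variation error, previously bounded by $O(1/n)$, equals an explicit constant times $n^{-3/2}$, plus $O(n^{-2})$. The constant is nonzero in simple models. The relative error has an expansion to all orders, uniformly over events whose probability exceeds an exponentially small threshold, and the size of a likelihood ratio test is in error by $O(n^{-2})$. The return condition is proved for the unmodified algorithm in generalized linear models with bounded standardized third cumulants. In other models, including logistic and Poisson regression, it holds if sweeps leaving a fixed likelihood region are discarded.

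*Key words and phrases.* Markov chain Monte Carlo, saddlepoint approximations, conditional inference, relative error.

## 1. Introduction.

This paper concerns the accuracy of a Monte Carlo method for conditional inference on several canonical parameters. Consider independent responses $Y_j$ with densities or mass functions

$$f_j(y)\exp\{\eta_jy-L_j(\eta_j)\},\qquad \eta_j=\mathbf z_j\beta,\tag{1}$$

where the $\mathbf z_j$ are the rows of a fixed matrix $\mathbf Z$ with $d$ linearly independent columns. The hypothesis is $\beta_1=\dots=\beta_a=0$, and the origin of the parameter space is placed at one of the null distributions. Let $X=\mathbf Z^{\mathsf T}Y$, and let $T$ be the mean of $n$ independent copies of $X$. Exact tests refer $T$ to its null distribution $\pi_n$ given $(T_{a+1},\dots,T_d)=s$.

Most of the argument applies to any random vector $X$ in $\mathbb R^d$, with cumulant generating function $K$, that satisfies two conditions. Both are assumed throughout.

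(2) $K$ is finite near $0$ and is steep.

(3) Either $X$ has a density in $L^p$ for some $p>1$ (the continuous case), or $X\in\mathbb Z^d$ and the differences of its support points generate $\mathbb Z^d$ (the lattice case).

Since $\pi_n$ is seldom computable, Kolassa and Tanner (1994) run a Gibbs sampler with each full conditional distribution function replaced by the approximation of Skovgaard (1987). The approximate conditionals need not belong to any joint distribution, and the equilibrium distribution $\tilde\pi_n$ is known only implicitly. The closest earlier result is Theorem 3.9 of Kolassa (1999). It gives $\|\tilde\pi_n-\pi_n\|_{\rm TV}=O(1/n)$ for an irreducible chain whose updates obey certain global error bounds. For Skovgaard's formula and its $r^*$ version, those bounds are obtained there from bounded standardized third moments and further regularity conditions.

Later work has produced general perturbation inequalities [Johndrow and Mattingly (2017), Rudolf and Schweizer (2018), Medina-Aguayo, Rudolf and Schweizer (2020), Negrea and Rosenthal (2021)]. Lin, Smith and Zhao (2026) bound the relative entropy error of random scans with incompatible conditionals on finite spaces. A single saddlepoint distribution function is known to have error $O(n^{-3/2})$ near the center [Barndorff-Nielsen (1986); for higher terms see Kolassa (1996)]. Given suitable estimates uniform in $n$, perturbation inequalities could transfer an upper bound of this kind to the chain. They do not identify the leading error, and they do not give small relative error for very small probabilities, which is the main reason for using saddlepoint methods. Thiede, Van Koten and Weare (2015) do bound relative error, for finite chains, by a sum over all pairs of states involving hitting probabilities.

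Here the error is calculated. Suppose that $s$ stays in a compact subset of the interior of its range, and that the chain satisfies the return condition (15) below. Theorem 3.8 expands $\tilde\pi_n$ relative to $\pi_n$ to every order in $1/n$. It follows that

$$\|\tilde\pi_n-\pi_n\|_{\rm TV}=\phi(0)\,(\theta^{\mathsf T}\Lambda^{-1}\theta)^{1/2}\,n^{-3/2}+O(n^{-2}),$$

where $\phi$ is the standard normal density, and $\theta$ and $\Lambda$ are explicit and do not depend on the order of the scan. It also follows that

$$\left|\frac{\tilde\pi_n(\mathcal A)}{\pi_n(\mathcal A)}-1\right|\le Cn^{-3/2}\Big\{1+\log\frac1{\pi_n(\mathcal A)}\Big\}^{1/2}$$

for every event with $\pi_n(\mathcal A)\ge e^{-ny}$. Here $y$ is any number below the level $\lambda$ of a likelihood region in which the saddlepoint updates are used. Examples show that both orders are attained. For likelihood ratio tests the term of order $n^{-3/2}$ cancels.

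With bounded standardized third cumulants, the return condition is proved for the unmodified algorithm, $y$ is arbitrary, and irreducibility need not be assumed. In logistic and Poisson regression the formulas need a convention near the boundary, and the return condition restricts that convention. Without it, the results still hold for $\tilde\pi_n$ conditioned on the likelihood region, and the total variation formula holds for runs that start in that region and are not exponentially long. Unlike Kolassa's theorem, these results use the smoothness of the two saddlepoint formulas, and are not claimed for arbitrary approximations satisfying his bounds.

The proof builds a nearly invariant measure as a formal series, and then shows that every equilibrium is close to it. The series is an analogue of the WKB expansion for diffusions with small noise [Mikami (1988), Grafke, Schäfer and Vanden-Eijnden (2021)]. Section 2 collects background and the expansions for a single update. Section 3 defines the chain and treats its recurrence, convergence and accuracy.

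## 2. Background on Markov chains and saddlepoint expansions.

### 2.1. *Markov chain results.*

Write $\|\xi\|_{\rm TV}=\sup_{\mathcal A}|\xi(\mathcal A)|$, and write $\xi|_G$ for the restriction of a measure $\xi$ to $G$. Part (a) of the next lemma is the quantitative Harris theorem [Rosenthal (1995), Hairer and Mattingly (2011)]. Part (b) combines Foster's criterion with Kac's formula [Meyn and Tweedie (1993), Theorems 11.3.4 and 10.4.9].

**LEMMA 2.1.** *Let $P$ be a Markov kernel on a Borel subset of a Euclidean space, $\nu$ a probability measure, $\alpha>0$, and $V\ge0$ a finite measurable function.*

(a) *Suppose that $PV\le\varrho V+b$ with $0<\varrho<1$, and that $P(t,\cdot)\ge\alpha\nu$ whenever $V(t)\le B$, where $B>2b/(1-\varrho)$. Then $P$ has a unique equilibrium $\pi$, and*
$$\|P^j(t,\cdot)-\pi\|_{\rm TV}\le C\{1+V(t)\}\omega^{-j},$$
*where $C$ and $\omega>1$ depend only on $\varrho,b,B,\alpha$.*

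(b) *Suppose that $P^k(t,\cdot)\ge\alpha\nu$ for some $k$ and all $t$ in a set $G$, that $PV\le V-1$ off $G$, and that $PV$ is bounded on $G$. Then $P$ has a unique equilibrium $\pi$. It satisfies $\pi(G)>0$ and*
$$\pi(G^c)\le\int_G\pi(dt)\int_{G^c}P(t,dt')V(t').$$

### 2.2. *The exact conditional distributions.*

Let $K^*$ be the convex conjugate of $K$, and let $\mathcal M$ be the interior of the convex support of $X$. The following facts are standard [Barndorff-Nielsen (1978), Chapter 9]. The function $K^*$ is steep, is smooth on $\mathcal M$, and has compact level sets. Its gradient is the maximum likelihood estimator $\hat\beta(t)$, and its Hessian is $K''(\hat\beta(t))^{-1}$. On any affine set meeting $\mathcal M$ it has a unique minimizer, which lies in $\mathcal M$.

The value $s$ ranges over a compact subset $\mathcal S$ of the projection of $\mathcal M$ on the last $d-a$ coordinates. In the lattice case $s\in n^{-1}\mathbb Z^{d-a}$, so only rational $s$ are considered. Identify the slice $\{t:(t_{a+1},\dots,t_d)=s\}$ with $\mathbb R^a$, and let $\nabla$ denote differentiation within it. Let $m$ minimize $K^*$ on the slice, and put

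$$I(t)=K^*(t)-K^*(m),\qquad \Lambda=\nabla^2I(m),\qquad G_y=\{t:I(t)\le y\}.$$

Then $2nI(T)$ is the likelihood ratio statistic.

Let $\lambda^*$ be the infimum of $I(t)$ over $s\in\mathcal S$ and $t\notin\mathcal M$. It is positive, by lower semicontinuity and compactness. It is infinite in the continuous case. Indeed, for $t\notin\mathcal M$ some $v$ has $v^{\mathsf T}(X-t)<0$ almost surely, so that $K(xv)-xv^{\mathsf T}t\to-\infty$ as $x\to\infty$. Fix

$$0<\lambda<\lambda^+<\lambda^*,\qquad G=G_\lambda,\qquad D=G_{\lambda^+}.$$

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on the model, on $\mathcal S$, on fixed levels and on the order of an expansion, but not on $n$, $s$, the state or the event. All statements are for sufficiently large $n$. The convex sets $D$ lie in one compact subset of $\mathcal M$. Hence the eigenvalues of $\nabla^2I$ on $D$ lie in $[c,C]$, and

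$$I(t)\asymp|t-m|^2\asymp|\nabla I(t)|^2\qquad\text{on }D.\tag{4}$$

For $u\le a$ and $t\in\mathcal M$, let $M_ut$ minimize $K^*$ on the line through $t$ in the coordinate direction $e_u$. The map $M_u$ is smooth, and $\hat\beta_u(M_ut)=0$. Put

$$w_u(t)=\operatorname{sgn}(\hat\beta_u(t))\,[2\{K^*(t)-K^*(M_ut)\}]^{1/2},\qquad
\rho_u(t)^2=\frac{\det K''(\hat\beta(t))}{\det K''_{-u}(\hat\beta(M_ut))},$$

where the subscript $-u$ deletes coordinate $u$. On $D$ we have $|w_u(t)|\asymp|t-M_ut|$.

In dimension $k$, let $\mu_n$ be Lebesgue measure in the continuous case, and $n^{-k}$ times counting measure on $n^{-1}\mathbb Z^k$ in the lattice case. Densities are taken with respect to $\mu_n$, in their continuous versions. In the lattice case, states are always lattice points. An *expansion* $g_0+g_1/n+\cdots$ means that, for every $r$, truncation after $g_r/n^r$ leaves a uniform error $O(n^{-r-1})$.

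**LEMMA 2.2.** *Let $T_J$ be a subvector of $T$ of length $k$, and let $\beta$ range over a compact subset of the interior of the parameter space. Under $\beta$, the density of $T_J$ is everywhere at most $Cn^{k/2}$. At its mean it has an expansion*

$$n^{k/2}\phi(0)^k\{\det K''_J(\beta)\}^{-1/2}\{1+A_J(\beta)/n+\cdots\},$$

*with coefficients smooth in $\beta$.*

This is the local Edgeworth expansion underlying the saddlepoint method [Bhattacharya and Rao (1976), Theorems 19.2 and 22.1; Barndorff-Nielsen and Cox (1979)]. Its hypothesis in the continuous case, that a convolution power have a bounded density, holds uniformly here. By Hölder's inequality the tilted densities are locally uniformly bounded in some $L^{p'}$ with $p'>1$, so a fixed convolution power is bounded. Comparison with neighboring tilts shows that this power decays exponentially, so its marginals are bounded too.

Let $p_u(t)$ be the null density of $T_u$ given $T_{-u}$. Removing the tilts in Lemma 2.2 gives, on $D$,

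$$\pi_n(dt)=n^{a/2}e^{-nI(t)}\{\psi_0(t)+\psi_1(t)/n+\cdots\}\,\mu_n(dt),\tag{5}$$

$$p_u=\sqrt n\,\phi(\sqrt n\,w_u)\,\rho_u^{-1}\{1+A_u^*/n+\cdots\}.\tag{6}$$

The coefficients are smooth on $\mathcal M$, the function $\psi_0$ is positive, and

$$A_u^*(t)=A_{\{1,\dots,d\}}(\hat\beta(t))-A_{-u}(\hat\beta(M_ut)).$$

Call a function on $G$ *regular* if it does not depend on $n$, is smooth, and has each derivative bounded uniformly in $s$.

**LEMMA 2.3.** *Let $0<y<y'\le\lambda$, and let $g$ be regular.*

(a) $\pi_n(G_{y'}^c)\le Ce^{-ny}$.

(b) *The integral $\int_Gg\,d\pi_n$ has an expansion with bounded coefficients and leading term $g(m)$.*

(c) *On $G_y$, the conditional expectation $\mathrm E[g1_G\mid T_{-u}=t_{-u}]$ has an expansion $\sum_kn^{-k}\mathcal L_{u,k}g(t)$. The $\mathcal L_{u,k}$ are linear operators on regular functions and do not depend on $y$. Moreover $\mathcal L_{u,0}g=g\circ M_u$, and $\mathcal L_{u,k}1=0$ for $k\ge1$.*

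**PROOF.** Take $t\in D$. On the half-space $\{t':\hat\beta(t)^{\mathsf T}(t'-t)\ge0\}$, the null density of $T$ is at most $e^{-nK^*(t)}$ times its density under $\hat\beta(t)$. Let $J$ be either $\{a+1,\dots,d\}$ or the complement of $\{u\}$. Integrating out the other coordinates and applying Lemma 2.2 gives

$$\mathrm P\{\hat\beta(t)^{\mathsf T}(T-t)\ge0\mid T_J=t_J\}\le C\exp\Big[-n\Big\{K^*(t)-\min_{t'_J=t_J}K^*(t')\Big\}\Big].\tag{7}$$

For (a), take $t\notin G_{y'}$. Let the segment from $m$ to $t$ meet $\{I=y\}$ at $t'$ and $\{I=y'\}$ at $t''$. By (4) and convexity, $\nabla I(t')^{\mathsf T}(t''-t')\ge c$. Let $t^*$ be the point nearest $t'$ in a sufficiently fine net on $\{I=y\}$. The affine function $\nabla I(t^*)^{\mathsf T}(\cdot-t^*)$ is then positive at $t''$. It is negative at $m$, and so is positive at $t$. Thus a bounded number of half-spaces cover $G_{y'}^c$, and by (7) each has probability at most $Ce^{-ny}$.

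In the continuous case, the expansions in (b) and (c) are Laplace's expansion applied to (5) and (6). The minimizers $m$ and $M_ut$ are nondegenerate and stay a fixed distance inside $G$. Each coefficient is a linear differential expression in $g$, with smooth coefficients, evaluated at the minimizer.

In the lattice case, insert a smooth cutoff equal to one near the minimizer, at exponentially small cost. Each term of the integrand then has $k$th derivatives of $L^1$ norm $O(n^{k/2})$. By Poisson summation, its integrals against $\mu_n$ and Lebesgue measure differ by $O(n^{-k/2})$ for every large $k$. The same expansions therefore hold.

For $g=1$, both quantities are $1+O(e^{-cn})$, by (a) and (7). This identifies the leading terms and shows that $\mathcal L_{u,k}1=0$ for $k\ge1$. In the lattice case, first fix rational conditioning values and let $n$ increase through multiples of their denominators, and then use continuity. □

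### 2.3. *Approximations to the conditional distribution functions.*

Put $\varsigma\equiv1$ in the continuous case. In the lattice case put

$$\varsigma(\beta)=\frac{2\sinh(\beta/2)}{\beta}=\int_{-1/2}^{1/2}e^{-\beta x}\,dx.$$

Define

$$\zeta_u=\hat\beta_u\,\varsigma(\hat\beta_u)\,\rho_u,\qquad g_u=\frac1{w_u}-\frac1{\zeta_u},\qquad h_u=\frac1{w_u}\log\frac{\zeta_u}{w_u}.$$

Both $w_u$ and $\zeta_u$ are smooth positive multiples of $t_u-(M_ut)_u$. Since $\partial_u^2K^*=\det K''_{-u}/\det K''$, their ratio is one where they vanish. Hence $g_u$ and $h_u$ are smooth on $\mathcal M$. Skovgaard's approximation and its $r^*$ version [Jensen (1992)] are

$$F_u=\Phi(\sqrt n\,w_u)+n^{-1/2}\phi(\sqrt n\,w_u)\,g_u,\tag{8}$$

$$F_u=\Phi(\sqrt n\,w_u+n^{-1/2}h_u).\tag{9}$$

The associated density is $q_u=\partial_uF_u$ in the continuous case. In the lattice case the continuity correction gives

$$q_u(t)=n\{F_u(t+e_u/2n)-F_u(t-e_u/2n)\}.$$

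Let a dot denote differentiation with respect to $w_u$ along the line. Put $\chi_u=\hat\beta_u/\zeta_u$, and

$$c_u=(\zeta_u/w_u)\,\dot g_u\quad\text{for (8)},\qquad c_u=\dot h_u-h_u^2/2\quad\text{for (9)}.$$

The first error coefficient for one update will be

$$b_u=c_u-A_u^*-\frac{\varsigma'(\hat\beta_u)}{\varsigma(\hat\beta_u)}\,\partial_u\log\chi_u-\frac{\varsigma''(\hat\beta_u)}{2\varsigma(\hat\beta_u)}\,\partial_u\hat\beta_u.\tag{10}$$

Define $\theta\in\mathbb R^a$ by $\theta_u=\partial_ub_u(m)$.

**LEMMA 2.4.** *On any fixed compact subset of $\mathcal M$ we have $0<F_u<1$, and*

$$\partial_uF_u=\sqrt n\,\phi(\sqrt n\,w_u)\,\chi_u\{1+c_u/n+\cdots\}>0.\tag{11}$$

*Furthermore:*

(a) *On $D$, the ratio $q_u/p_u$ has an expansion $1+b_u/n+\cdots$ with coefficients smooth on $\mathcal M$. In particular, $q_u\asymp\sqrt n\,e^{-nw_u^2/2}$.*

(b) *If the segment $\{|w_u|\le\epsilon\}$ of a coordinate line lies in $D$, then $q_u$ gives it mass between $1-Ce^{-n\epsilon^2/2}$ and $1$.*

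(c) $b_u\circ M_u=0$ *on $G$.*

**PROOF.** Drop the subscript. The derivatives of (8) and (9) with respect to $w$ are $\sqrt n\,\phi(\sqrt n\,w)(w/\zeta)$ multiplied by, respectively,

$$1+(\zeta/w)\dot g/n\qquad\text{and}\qquad e^{-h^2/2n}(1+\dot h/n).$$

Since $w\,\partial_uw=\hat\beta_u$, this proves (11). On a compact set $w$, $g$ and $h$ are bounded, and so

$$|F-1\{w>0\}|\le Ce^{-nw^2/2}.\tag{12}$$

Formula (9) always lies in $(0,1)$. For (8), with $x=\sqrt n\,w>0$, Mills' inequality gives $1-F\ge\phi(x)x^{-1}(w/\zeta-x^{-2})$, which is positive for large $x$. Negative $x$ is symmetric, and for bounded $x$ we have $F=\Phi(x)+O(n^{-1/2})$. With (12), this shows that $0<F<1$.

In the continuous case (a) follows from (6) and (11). In the lattice case, $q_u(t)=\int_{-1/2}^{1/2}\partial_uF(t+xe_u/n)\,dx$, and

$$\tfrac n2w(t+xe_u/n)^2=\tfrac n2w(t)^2+x\hat\beta_u+x^2\partial_u\hat\beta_u/2n+\cdots.$$

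Taylor expansion in (11) therefore yields

$$q_u=\sqrt n\,\phi(\sqrt n\,w)\,\chi\int_{-1/2}^{1/2}e^{-x\hat\beta_u}\Big\{1+\frac{c_u+x\,\partial_u\log\chi-x^2\partial_u\hat\beta_u/2}{n}+\cdots\Big\}dx.$$

Since $\chi\,\varsigma(\hat\beta_u)=1/\rho_u$, division by (6) proves (a).

The mass in (b) is a difference of two values of $F$, so (b) follows from (12). Moving the endpoints to half-lattice points changes $nw^2$ by $O(1)$. If it changes the sign of $w$, then $n\epsilon^2$ is bounded and the lower bound is trivial.

For (c), take $t$ interior to $G$, and integrate $q_u$ over the part of its line in $G$. The result is $1+O(e^{-cn})$ by (b). It is $1+b_u(M_ut)/n+O(n^{-2})$ by (a) and Lemma 2.3(c). Hence $b_u(M_ut)=0$, with lattice values handled as in Lemma 2.3. □

## 3. The approximating chain.

A *sweep* of the Kolassa–Tanner algorithm updates coordinates $u=1,\dots,a$ in turn. With $U$ a new uniform variable and the other coordinates held fixed, $t_u$ is replaced by

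$$\min\{x:F_u(x)\ge U\}\qquad\text{or}\qquad\min\{x\in n^{-1}\mathbb Z:F_u(x+1/2n)\ge U\},\tag{13}$$

in the continuous and lattice cases respectively. Denote the successive states of a sweep by $t^0,\dots,t^a$, and put

$$\Xi=\sum_uw_u(t^u)^2,\qquad\Xi'=\sum_uw_u(t^{u-1})^2.$$

Since $M_ut^u=M_ut^{u-1}$,

$$2\{I(t^0)-I(t^a)\}=\Xi'-\Xi,\qquad I(t^u)\le I(t^0)+\tfrac12\sum_{v\le u}w_v(t^v)^2.\tag{14}$$

Near the boundary of $\mathcal M$, rule (13) may be undefined. To cover different remedies at once, the chain is specified only through a substochastic lower bound, a device used for finite chains by Thiede, Van Koten and Weare (2015). Let $Q_u$ be the kernel on $D$ that redraws coordinate $u$ with density $q_u1_D$. It is substochastic by Lemma 2.4. For $t\in G$ put

$$R(t,\mathcal A)=Q_1\cdots Q_a(t,\mathcal A\cap G).$$

Thus $R$ describes the sweeps that stay in $D$ and end in $G$.

**DEFINITION 3.1.** Let $\tilde P_n$ be a Markov kernel on a Borel set of states in the slice that includes all states of $G$. It is an *approximating chain* if $\tilde P_n(t,\cdot)\ge R(t,\cdot)$ for all $t\in G$. It satisfies the *return condition* if there are finite measurable functions $V_n\ge0$ such that, uniformly in $s$,

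$$\tilde P_nV_n\le V_n-1\ \text{ off }G,\qquad\sup_G\tilde P_n(V_n^k)\le e^{o(n)}\ \text{ for each }k\ge1.\tag{15}$$

### 3.1. *Recurrence for certain regression models.*

Condition (15) can be arranged in every model satisfying (2) and (3). If sweeps that leave $D$ or end outside $G$ are discarded, the state space is $G$, and $V_n=0$ will do. If the chain enters $G$ from every outside state with probability at least $1/n$, take $V_n=n1_{G^c}$.

The condition also follows from a drift inequality $\tilde P_n(nI)\le\varrho\,nI+C$ with $\varrho<1$ and $I$ finite, which is the kind of inequality on which Kolassa (1999) relies. In that case take $V_n=C\log(1+nI)$ and use Jensen's inequality. Some condition is needed, because Definition 3.1 otherwise allows an absorbing state outside $G$.

The next theorem shows that no remedy is required when the responses have bounded skewness, as in gamma regression. Bounded skewness is self-concordance in the sense of Nesterov and Nemirovskii (1994), as noted by Ostrovskii and Bach (2021), and the comparison of Hessians below comes from that theory.

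**THEOREM 3.2.** *In model (1), suppose that each $L_j$ is steep and satisfies $L_j''>0$ and $|L_j'''|\le2\kappa(L_j'')^{3/2}$, for some $\kappa>0$. In the lattice case suppose that the $Y_j$ are integer valued. Then $\lambda^*=\infty$. For any $0<\lambda<\lambda^+$ and all large $n$, rule (13) is defined at every state in $\mathcal M$, and gives an approximating chain satisfying (15).*

**PROOF.** Put $\sigma_j=(L_j'')^{1/2}$. The hypothesis says that $1/\sigma_j$ is $\kappa$-Lipschitz in $\eta_j$.

Consider first some consequences in the lattice case. Within distance $1/(2\kappa\sigma_j(\eta))$ of $\eta$ we have $\sigma_j\le2\sigma_j(\eta)$, and by steepness this interval lies in the parameter space. So the standardized response has a uniformly bounded moment generating function at $\pm1/(2\kappa)$, and hence a bounded fourth moment. For independent integer-valued copies,

$$2\sigma_j^2=\mathrm E(Y_j-Y_j')^2\le\mathrm E(Y_j-Y_j')^4\le C\sigma_j^4.$$

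Thus $\sigma_j\ge c$, and the Hessian of $K^*$ is bounded. Since $K^*$ is steep, $\mathcal M=\mathbb R^d$. The bounded Hessian also gives $|\hat\beta_u|\le C|w_u|$. Therefore $\partial_uw_u\le C$ and $0\le\log\varsigma(\hat\beta_u)\le C|w_u|$.

In both cases, then, $\lambda^*=\infty$, and $w_u$ increases from $-\infty$ to $\infty$ along each coordinate line in $\mathcal M$.

*A global tail bound.* Measure arc length $\ell$ in $\mathcal M$ with the Hessian of $K^*$. Along any path,

$$(d\hat\beta/d\ell)^{\mathsf T}K''\,(d\hat\beta/d\ell)=\sum_j\sigma_j^2(d\eta_j/d\ell)^2=1,\tag{16}$$

and so $|d\log\sigma_j/d\ell|\le\kappa$. Over a length $\ell$, the quadratic form $K''=\sum_j\sigma_j^2\mathbf z_j^{\mathsf T}\mathbf z_j$ thus changes by a factor between $e^{-2\kappa\ell}$ and $e^{2\kappa\ell}$. So do its inverse and its principal submatrices.

On a coordinate line, let $\ell$ be signed length from $M_ut$, and put

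$$\xi=\frac{dI}{d\ell}=\frac{\hat\beta_u}{(\partial_u^2I)^{1/2}}=\int_0^\ell\Big\{\frac{\partial_u^2I(\ell')}{\partial_u^2I(\ell)}\Big\}^{1/2}d\ell'.$$

Then $\int_0^{|\ell|}e^{-\kappa x}dx\le|\xi|\le\int_0^{|\ell|}e^{\kappa x}dx$. Since $w_u^2/2=\int_0^\ell\xi$, we obtain $w_u^2\ge c\min(\ell^2,|\ell|)$, and

$$|\log(\xi/\ell)|\le\kappa|\ell|,\qquad|\log(w_u/\ell)|\le\kappa|\ell|,\qquad|\ell|\le C(|w_u|+w_u^2).\tag{17}$$

Also

$$\zeta_u=\xi\,\varsigma(\hat\beta_u)\,\{\det K''_{-u}(\hat\beta(t))/\det K''_{-u}(\hat\beta(M_ut))\}^{1/2}.$$

Hence $|h_u|\le C(1+|w_u|)$, and $|g_u|\le|h_u|e^{|w_uh_u|}\le Ce^{Cw_u^2}$. Substitution in (8) or (9) gives

$$|F_u-1\{w_u>0\}|\le Ce^{-nw_u^2/4}\qquad\text{on all of }\mathcal M.\tag{18}$$

It follows that (13) is well defined. The new state is a solution of $F_u=U$, or in the lattice case lies within $1/2n$ of one. By (18), its value of $|w_u|$ exceeds $x$ with probability at most $Ce^{-nx^2/8}$. Consequently, from any starting state,

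$$\mathrm E\,\Xi^k\le C_kn^{-k}.\tag{19}$$

*The chain dominates $R$.* Consider a coordinate line meeting $D$. By Lemma 2.4, $F_u$ is positive and increasing on its intersection with $G_{4\lambda^+}$. Integrating (11) over an interval of length $1/n$ shows that $F_u\ge cn^{-1/2}e^{-n\lambda^+}$ at all points of the line within $1/n$ of $D$. To the left of $G_{4\lambda^+}$ we have $w_u^2\ge6\lambda^+$, so (18) gives $F_u\le Ce^{-3n\lambda^+/2}$. Thus $F_u$ equals its running maximum within $1/n$ of $D$, and (13) has density $q_u$ on $D$.

*The return condition.* Write $\beta=(\beta^{(1)},\beta^{(2)})$ and $\mathbf Z=(\mathbf Z_1,\mathbf Z_2)$, dividing after coordinate $a$. Then $\hat\beta^{(1)}=\nabla I$. For $t\in\mathcal M$ in the slice, the mean value theorem gives

$$\mathbf Z_2^{\mathsf T}\Delta\,\mathbf Z\{\hat\beta(t)-\hat\beta(m)\}=0$$

for some positive diagonal matrix $\Delta$. So $\hat\beta^{(2)}(t)-\hat\beta^{(2)}(m)$ is a weighted least squares coefficient of $-\mathbf Z_1\nabla I(t)$ on $\mathbf Z_2$. Such a coefficient is a convex combination of the solutions of the nonsingular square subsystems [Ben-Tal and Teboulle (1990)], and these do not depend on the weights. Therefore

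$$|\hat\beta(t)|\le C\{1+|\nabla I(t)|\}.\tag{20}$$

Suppose that a sweep has $\Xi+\Xi'\le\epsilon^2\le1$. By (17), the polygon $t^0,M_1t^0,t^1,M_2t^1,\dots,t^a$ has length at most $C\epsilon$. Since $1/\sigma_j\le C(1+|\beta|)$, equation (16) gives $|d\hat\beta/d\ell|\le C(1+|\hat\beta|)$. By Gronwall's inequality, $\hat\beta$ stays within $C\epsilon(1+|\hat\beta(t^0)|)$ of $\hat\beta(t^0)$ along the polygon. Each $\hat\beta_u$ with $u\le a$ vanishes somewhere on it. With (20), this gives

$$|\nabla I(t^0)|\le C\epsilon\{1+|\nabla I(t^0)|\}.$$

By convexity, $|\nabla I|\ge c$ off $G$. So there is a fixed $\epsilon>0$ such that every sweep starting off $G$ has $\Xi+\Xi'>\epsilon^2$. By (14) and (19),

$$\tilde P_nI\le I-\epsilon^2/2+C/n\le I-\epsilon^2/4\qquad\text{off }G.$$

Take $V_n=4I/\epsilon^2$. The moment bounds in (15) follow from (14) and (19). □

### 3.2. *Convergence within the likelihood region.*

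From now on only (2) and (3) are assumed. The first lemma is a perturbed form of the linear convergence of coordinate descent [compare Luo and Tseng (1992)].

**LEMMA 3.3.** *There is $\varrho\in(0,1)$ such that $I(t^a)\le\varrho\{I(t^0)+\Xi\}$ for every sweep within $D$. The same holds for any other order of the coordinates.*

**PROOF.** Since $|w_u(t)|\asymp|t-M_ut|$, we have $|t^a-M_ut^u|^2\le C(\Xi+\Xi')$ for each $u$. Also $\partial_uI(M_ut^u)=0$. By (4) and (14),

$$I(t^a)\le C|\nabla I(t^a)|^2\le C_1(\Xi+\Xi')/2=C_1\{I(t^0)-I(t^a)+\Xi\}.$$

Take $\varrho=C_1/(1+C_1)$. □

Let $\nu_n$ be $\mu_n$ restricted to $\{nI\le1\}$ and normalized. Complete $R$ to a Markov kernel on $G$ by restarting from $\nu_n$:

$$\bar R(t,\cdot)=R(t,\cdot)+\{1-R1(t)\}\nu_n.$$

**LEMMA 3.4.** *The kernel $\bar R$ has a unique equilibrium $\bar\pi_n$. There is $k=O(\log n)$ such that, for all $t\in G$ and $j\ge0$,*

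$$R1(t)\ge1-Ce^{-cn},\qquad\|\bar R^j(t,\cdot)-\bar\pi_n\|_{\rm TV}\le Cne^{-cj},\qquad R^k(t,\cdot)\ge c\,\nu_n.\tag{21}$$

**PROOF.** Choose $\epsilon>0$ with $\lambda+a\epsilon^2<\lambda^+$ and $\varrho(\lambda+a\epsilon^2)<\lambda$. By (14) and Lemma 3.3, a sweep from $G$ with all $|w_u(t^u)|\le\epsilon$ stays in $D$ and ends in $G$. Lemma 2.4(b) gives the first inequality.

By Lemma 2.4(a), the integral of $w_u^2q_u$ over a line in $D$ is at most $C/n$. Lemma 3.3 then gives $\bar R(nI)\le\varrho\,nI+C$.

Fix $B$, and suppose that $nI(t)\le B$ and $nI(t')\le1$. All states of the sweep from $t$ to $t'$ are within $O(n^{-1/2})$ of $m$. Its density $\prod_uq_u(t^u)$ is therefore at least a constant multiple of $n^{a/2}$. Since $\mu_n\{nI\le1\}\asymp n^{-a/2}$, we get $R(t,\cdot)\ge\alpha_B\nu_n$, with $\alpha_B>0$ free of $n$ and $s$. Lemma 2.1(a) gives the equilibrium and the second inequality.

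Iterating the drift inequality gives $\bar R^{k-1}(nI)\le C_2$ on $G$ for some $k=O(\log n)$. Hence $\bar R^{k-1}(t,\{nI\le4C_2\})\ge3/4$. By the first inequality, $R^{k-1}$ gives this set mass at least $1/2$. One more sweep proves the third inequality. □

### 3.3. *Error of the equilibrium distribution.*

Let $N=M_1\circ\dots\circ M_a$. This is a sweep of exact coordinate minimization in the *reverse* order, and it maps $G$ into itself.

**LEMMA 3.5.** *If $g$ is regular and $g(m)=0$, then $H=\sum_{k\ge0}g\circ N^k$ is regular, and $H-H\circ N=g$.*

**PROOF.** Lemma 3.3 with $\Xi=0$ gives $I\circ N\le\varrho I$. Hence $|N^kt-m|\le C\varrho^{k/2}$, and $N'(m)$ has operator norm at most $\sqrt\varrho$ for the norm defined by $\Lambda$. Fix $\varrho_1\in(\sqrt\varrho,1)$. In that norm, $\|N'(N^kt)\|\le\varrho_1$ for all $t\in G$ and all $k$ beyond a fixed index. So the first derivative of $N^k$ is $O(\varrho_1^k)$.

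Suppose that the same is true of the derivatives of orders $1,\dots,i-1$. By the chain rule, the $i$th derivative of $N\circ N^k$ is $N'(N^kt)$ applied to the $i$th derivative of $N^k$, plus terms containing at least two lower derivatives of $N^k$. The supremum $x_k$ of the norm of the $i$th derivative of $N^k$ thus eventually satisfies $x_{k+1}\le\varrho_1x_k+C\varrho_1^{2k}$. Hence $x_k=O(\varrho_1^k)$.

It follows that $g\circ N^k$ and each of its derivatives are $O(\varrho_1^k)$, uniformly in $s$. The series is therefore regular, and the identity follows by telescoping. □

**LEMMA 3.6.** *There are regular functions $H_1,H_2,\dots$ with the following property. Put $\Psi_r=1+\sum_{k=1}^rn^{-k}H_k$. For every $r\ge0$ and $0<y<\lambda$, and all events $\mathcal A$,*

$$\Big|\bar\pi_n(\mathcal A)-\int_{\mathcal A\cap G}\Psi_r\,d\pi_n\Big|\le Cn^{-r-1}\pi_n(\mathcal A)+Ce^{-ny}.\tag{22}$$

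*Also $\int(1-R1)\,d\bar\pi_n\le Ce^{-ny}$. The first coefficient is*

$$H_1=\sum_{k\ge0}\ \sum_{u=1}^ab_u\circ M_{u+1}\circ\dots\circ M_a\circ N^k,\tag{23}$$

*and it satisfies $H_1(m)=0$ and $\nabla H_1(m)=\theta$.*

**PROOF.** *Loss of mass.* For bounded $g$ supported in $D$, the measure $(g\pi_n)Q_u$ has density

$$1_D\,(q_u/p_u)\,\mathrm E[g\mid T_{-u}]\tag{24}$$

with respect to $\pi_n$. In particular $(\pi_n|_D)Q_u\le C\pi_n|_D$. By Lemma 2.4(b),

$$1-Q_u(t,G)\le Ce^{-n\{\lambda-I(t)\}}$$

for $t\in G$, and this bound is trivial on $D\setminus G$. Summing the losses over the $a$ updates and using (5) gives

$$\int_G(1-R1)\,d\pi_n\le C\int_De^{-n(\lambda-I)}\,d\pi_n\le Cn^{a/2}e^{-n\lambda}.\tag{25}$$

*The formal series.* On formal power series in $1/n$ with regular coefficients, define

$$\mathcal T_ug=(1+b_u/n+\cdots)\sum_kn^{-k}\mathcal L_{u,k}g,\qquad\mathcal T=\mathcal T_a\cdots\mathcal T_1,$$

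where the first factor is the series of Lemma 2.4(a). For regular $g$, the leading term of $\mathcal Tg$ is $g\circ N$. Let $[\,\cdot\,]_r$ denote truncation after order $n^{-r}$.

For signed measures on $D$, write $\xi\approx\xi'$ if $|\xi-\xi'|\le Cn^{-r-1}\pi_n|_D+\sigma$ for some positive measure $\sigma$ of mass $O(e^{-ny})$. This relation is preserved by restriction to $G$. It is also preserved by $Q_u$, which is substochastic and satisfies $(\pi_n|_D)Q_u\le C\pi_n|_D$.

Let $g$ be a polynomial in $1/n$ with regular coefficients, and take $y<y'<\lambda$. Apply (24) to $g1_G$. On $G_{y'}$ the resulting density is $[\mathcal T_ug]_r+O(n^{-r-1})$, by Lemmas 2.3(c) and 2.4(a). On $D\setminus G_{y'}$ it is bounded, and that set has probability $O(e^{-ny})$. Applying the updates in turn, we obtain

$$(g\,\pi_n|_G)R\approx[\mathcal Tg]_r\,\pi_n|_G.\tag{26}$$

We now choose the $H_r$ inductively so that

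$$[\mathcal T\Psi_r]_r=\Psi_r,\qquad\int_G\Psi_r\,d\pi_n=1+O(n^{-r-1}).\tag{27}$$

This holds for $\Psi_0=1$. If it holds for $r-1$, then $[\mathcal T\Psi_{r-1}]_r=\Psi_{r-1}+n^{-r}g$ for some regular $g$. Compare total masses in (26) applied to $\Psi_{r-1}$, and use (25). This gives $\int_Gg\,d\pi_n=O(1/n)$. Let $n\to\infty$ with $s$ fixed, through multiples of the denominator of $s$ in the lattice case. Lemma 2.3(b) gives $g(m)=0$.

Lemma 3.5 now supplies a regular $H_r$ with $H_r=g+H_r\circ N$, which is the first part of (27). Adding a constant to $H_r$ preserves this equation. By Lemma 2.3(b), a constant bounded in $s$ can be chosen to give the second part.

For $r=1$ we have $g=\sum_ub_u\circ M_{u+1}\circ\dots\circ M_a$, because $\mathcal L_{u,1}1=0$. The constant is zero, because $\pi_n(G^c)$ is exponentially small. This proves (23) and $H_1(m)=0$.

*The gradient.* By Lemma 2.4(c), $b_u$ vanishes where $\partial_uI$ does. Hence $\nabla b_u(m)=\theta_u\Lambda e_u/\Lambda_{uu}$. Also $M_u'(m)=\mathrm{Id}-e_ue_u^{\mathsf T}\Lambda/\Lambda_{uu}$. So each of the affine maps

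$$v\mapsto\nabla b_u(m)+M_u'(m)^{\mathsf T}v$$

fixes $\theta$. Their composition over $u=1,\dots,a$ fixes $\nabla H_1(m)$, by differentiation of $H_1=g+H_1\circ N$. Its linear part $N'(m)^{\mathsf T}$ has spectral radius below one, so its fixed point is unique. Thus $\nabla H_1(m)=\theta$.

*Comparison with the equilibrium.* Put $\hat\pi=\Psi_{r+2}\,\pi_n|_G$, which is at least $\frac12\pi_n|_G$. By (26) and (27) at order $r+2$,

$$(1-\epsilon_n)\hat\pi-\sigma\le\hat\pi R\le(1+\epsilon_n)\hat\pi+\sigma,$$

where $\epsilon_n=Cn^{-r-3}$ and $\sigma$ is a positive measure on $G$ of mass $O(e^{-ny})$. By induction,

$$(1-\epsilon_n)^j\hat\pi-\sum_{i<j}\sigma R^i\le\hat\pi R^j\le(1+\epsilon_n)^j\Big(\hat\pi+\sum_{i<j}\sigma R^i\Big).$$

So for $j\le n^2$,

$$|\hat\pi R^j(\mathcal A)-\hat\pi(\mathcal A)|\le Cn^{-r-1}\pi_n(\mathcal A)+Cn^2e^{-ny}.$$

By this bound and (25), each of the first $n^2$ sweeps loses mass $O(n^2e^{-ny})$. At $j=n^2$, therefore, $\hat\pi R^j$ and $\hat\pi\bar R^j$ differ by $O(n^4e^{-ny})$ in total variation. By (21), $\hat\pi\bar R^j$ is within $Cne^{-cn^2}$ of $\hat\pi(G)\bar\pi_n$, and $\hat\pi(G)=1+O(n^{-r-3})$. Since $y<\lambda$ is arbitrary, the powers of $n$ multiplying $e^{-ny}$ can be absorbed. This proves (22).

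The bound on $\int(1-R1)\,d\bar\pi_n$ follows from (22) and (25). □

The next lemma shows that the manner in which a chain reenters $G$ has an exponentially small effect.

**LEMMA 3.7.** *Let $\gamma$ be a probability measure on $G$ with $\gamma R\le\gamma$. For each $0<y<\lambda$, both $1-\gamma R(G)$ and $\|\gamma-\bar\pi_n\|_{\rm TV}$ are at most $Ce^{-ny}$, with $C$ free of $\gamma$.*

**PROOF.** Put $\delta=1-\gamma R(G)$ and $\bar\delta=1-\bar\pi_nR(G)$. Let $\tau=\sum_{i\ge0}R^i1$, and $\tau_0=\int\tau\,d\nu_n$. By (21), $\tau\ge c\tau_0$ on $G$. The measure $\gamma-\gamma R$ is positive and has mass $\delta$, and telescoping gives $\int\tau\,d(\gamma-\gamma R)\le1$. Hence $\delta=0$ if $\tau_0=\infty$, and $\delta\le C/\tau_0$ otherwise.

In the second case $\nu_nR^i1\le1/2$ for some $i$. By (21), $R^{k+i}1\le1-c/2$ on $G$, and so $R^j1\to0$ as $j\to\infty$. Telescoping $\bar\pi_n-\bar\pi_nR=\bar\delta\nu_n$ then gives $\bar\delta\tau_0=1$. In either case $\delta\le C\bar\delta$, and Lemma 3.6 gives the first assertion.

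Finally, $\|\gamma\bar R-\gamma\|_{\rm TV}\le\delta$. Hence $\|\gamma-\bar\pi_n\|_{\rm TV}\le j\delta+Cne^{-cj}$ for every $j$. Take $j=n^2$, and use the first assertion with a larger $y$. □

**THEOREM 3.8.** *Assume (2) and (3). Fix $\mathcal S$ and $0<\lambda<\lambda^+<\lambda^*$ as in Section 2.2, and let $\tilde P_n$ be an approximating chain constructed from (8) or (9).*

(a) *Suppose that the return condition (15) holds. Then for large $n$ the chain has a unique equilibrium $\tilde\pi_n$. For every $r\ge0$ and $0<y<\lambda$, the following hold uniformly in $s\in\mathcal S$. For all events $\mathcal A$,*

$$\Big|\tilde\pi_n(\mathcal A)-\int_{\mathcal A\cap G}\Big(1+\sum_{k=1}^r\frac{H_k}{n^k}\Big)d\pi_n\Big|\le Cn^{-r-1}\pi_n(\mathcal A)+Ce^{-ny},\tag{28}$$

*with the $H_k$ of Lemma 3.6. With $\theta_u=\partial_ub_u(m)$ calculated from (10),*

$$\|\tilde\pi_n-\pi_n\|_{\rm TV}=\phi(0)\,(\theta^{\mathsf T}\Lambda^{-1}\theta)^{1/2}\,n^{-3/2}+O(n^{-2}).\tag{29}$$

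*Whenever $\pi_n(\mathcal A)\ge e^{-ny}$,*

$$\Big|\frac{\tilde\pi_n(\mathcal A)}{\pi_n(\mathcal A)}-1\Big|\le Cn^{-3/2}\Big\{1+\log\frac1{\pi_n(\mathcal A)}\Big\}^{1/2}.\tag{30}$$

*For the likelihood ratio statistic, and $0\le x\le2ny$,*

$$\Big|\frac{\tilde\pi_n\{2nI\ge x\}}{\pi_n\{2nI\ge x\}}-1\Big|\le\frac{C(1+x)}{n^2}.\tag{31}$$

*Under the conditions of Theorem 3.2, these conclusions hold for the unmodified algorithm (13), with $\lambda$ and $y$ arbitrarily large.*

(b) *Without (15), statements (28)–(31) hold with $\tilde\pi_n(\cdot\mid G)$ in place of $\tilde\pi_n$, for every equilibrium with $\tilde\pi_n(G)>0$. Also, (29) holds with $\tilde P_n^j(t,\cdot)$ in place of $\tilde\pi_n$, uniformly for $t\in G$ and $C\log n\le j\le e^{cn}$.*

**PROOF.** *The expansion.* Let $\tilde\pi_n$ be any equilibrium with $\tilde\pi_n(G)>0$, and put $\gamma=\tilde\pi_n(\cdot\mid G)$. Since $\tilde P_n\ge R$ on $G$, we have $\gamma R\le\gamma$. Lemmas 3.6 and 3.7 give (28) for $\gamma$.

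Under (15), existence, uniqueness and $\tilde\pi_n(G)>0$ follow from (21) and Lemma 2.1(b). That lemma and Hölder's inequality give, for each $k>1$,

$$\tilde\pi_n(G^c)\le\int_{G^c}V_n\,d(\gamma\tilde P_n)\le\{1-\gamma R(G)\}^{1-1/k}e^{o(n)}.$$

By Lemma 3.7, with $k$ large, this is $O(e^{-ny})$ for every $y<\lambda$. So (28) holds for $\tilde\pi_n$. Statements (29)–(31) will be deduced from (28) alone, and therefore hold for $\gamma$ and $\bar\pi_n$ as well.

*Total variation.* By Lemma 3.6 and (4),

$$H_1=\theta^{\mathsf T}(t-m)+O(I)=\theta^{\mathsf T}\Lambda^{-1}\nabla I+O(I)\qquad\text{on }G.\tag{32}$$

By (28) with $r=1$, the left side of (29) is $n^{-1}\max_\pm\int_GH_1^\pm\,d\pi_n+O(n^{-2})$. By (5) and Taylor's theorem, the density of $\pi_n$ on $G$ differs from that of the normal law with mean $m$ and covariance $\Lambda^{-1}/n$ by at most $Cn^{(a-1)/2}e^{-cn|t-m|^2}$. Hence

$$\int_GH_1^\pm\,d\pi_n=\phi(0)\,(\theta^{\mathsf T}\Lambda^{-1}\theta/n)^{1/2}+O(1/n).$$

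In the lattice case, replacing the sum of mesh $1/n$ by an integral also costs $O(1/n)$. This proves (29).

*Relative error.* By (4) and (5), $\int_Ge^{nI/2}d\pi_n\le C$. Jensen's inequality for $\pi_n(\cdot\mid\mathcal A)$ gives

$$\mathrm E[nI1_G\mid\mathcal A]\le C+2\log\{1/\pi_n(\mathcal A)\}.$$

Since $|H_1|\le C\sqrt I$, the Cauchy–Schwarz inequality and (28), with $r=1$ and a larger $y$, prove (30).

*Likelihood ratio regions.* Put

$$v=x/2n,\qquad\bar v=v+1/n,\qquad\Omega=n^{-1}e^{-nv}\bar v^{\,a/2-1},\qquad\mathcal A=\{v\le I\le\lambda\}.$$

In polar coordinates about $m$, the radial derivative of $I$ is of order $|t-m|$. So the derivative of the volume of $G_z$ with respect to $z$ is of order $z^{a/2-1}$. Since $v\le y<\lambda$, it follows that

$$\int_{\mathcal A}e^{-nI}dt\asymp\Omega,\qquad\int_{\mathcal A}e^{-nI}(I+1/n)\,dt\le C\bar v\,\Omega.\tag{33}$$

Moreover $\int_{\mathcal A}e^{-nI}\nabla I\,dt=0$, because $1_{\mathcal A}e^{-nI}\nabla I$ is the gradient of a compactly supported Lipschitz function.

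In the lattice case, attach to each lattice point the cube of side $1/n$ centered there. On such a cube $\sqrt I$ varies by $O(1/n)$, and $nI$ by $O(1)$. The cubes attached to $\mathcal A$ therefore lie between two sets of the same form as $\mathcal A$, whose limits on $\sqrt I$ are shifted by $O(1/n)$. So (33) also holds for $\mu_n$.

Next compare the sum of $e^{-nI}\nabla I$ with its integral. Within a cube this function varies by $O\{e^{-nI}(I+1/n)\}$, which contributes $O(\bar v\Omega)$ in total. The cubes meeting $\{I=v\}$ have total volume $O(n^{-1}\bar v^{(a-1)/2})$, and on them the function is $O(e^{-nv}\bar v^{1/2})$. They also contribute $O(\bar v\Omega)$. Those meeting $\{I=\lambda\}$ contribute $O(e^{-n\lambda})$. In both cases, then,

$$\int_{\mathcal A}e^{-nI}\nabla I\,d\mu_n=O(\bar v\,\Omega).$$

By (5) and (32),

$$H_1\,d\pi_n=n^{a/2}e^{-nI}\{\psi_0(m)\,\theta^{\mathsf T}\Lambda^{-1}\nabla I+O(I+1/n)\}\,d\mu_n.$$

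Thus $|\int_{\mathcal A}H_1\,d\pi_n|\le C\bar v\,\pi_n(\mathcal A)$, and $\pi_n(\mathcal A)\asymp n^{a/2}\Omega\ge cn^{-1/2}e^{-ny}$. Apply (28) with $r=1$, and Lemma 2.3(a), each with a larger $y$. The relative error in (31) is $O(\bar v/n+n^{-2})$, as claimed.

*Finite runs.* For $t\in G$, both $\tilde P_n^j(t,\cdot)$ and $\bar R^j(t,\cdot)$ dominate $R^j(t,\cdot)$. By (21),

$$\|\tilde P_n^j(t,\cdot)-\bar\pi_n\|_{\rm TV}\le Cje^{-cn}+Cne^{-cj}.$$

This is $O(n^{-2})$ in a range of $j$ of the stated form, and $\bar\pi_n$ satisfies (29). □

Kolassa (1999) observes that the equilibrium may depend on the order of the updates. The order enters (23), but it does not enter $\theta$. By (28) and (32), the equilibria for two orders, each satisfying (15), differ by only $O(n^{-2})$ in total variation.

When $s$ is fixed and $\theta\ne0$, the order in (30) is attained. For $1\le x\le c\sqrt n$, take the ball with center $m+x\theta/\sqrt n$ and radius $x|\theta|/(2\sqrt n)$. Its probability is at least $e^{-Cx^2}$, and $H_1\ge cx/\sqrt n$ on it. By (28), its relative error is at least $cxn^{-3/2}$.

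### 3.4. *Two examples.*

It remains to show that $\theta$ can be nonzero. Suppose that, along the line through $m$ in direction $e_u$,

$$\zeta_u=w_u+k_1w_u^2+k_2w_u^3+k_3w_u^4+\cdots.$$

Expanding the definition of $c_u$ gives

$$\dot c_u(m)=k_1^3-3k_1k_2+2k_3\quad\text{for (8)},\qquad\dot c_u(m)=\tfrac76k_1^3-3k_1k_2+2k_3\quad\text{for (9)}.\tag{34}$$

Also $\partial_uw_u(m)=\Lambda_{uu}^{1/2}$.

First consider testing equality of rates among $a$ groups of $n$ exponential observations and a control group of $2n$, given the total. Here $Y_1,\dots,Y_a$ are exponential, $Y_{a+1}$ is gamma with shape 2, and $X=(Y_1,\dots,Y_a,\sum_jY_j)$. Theorem 3.2 applies. By scale invariance take $s=a+2$, and put $t_0=s-\sum_{u=1}^at_u$. Then

$$I=-\sum_{u=1}^a\log t_u-2\log(t_0/2),\qquad\Lambda=\mathrm{Id}+\tfrac12\mathbf 1\mathbf 1^{\mathsf T}.$$

With $x=t_u/(t_u+t_0)$,

$$w_u^2/2=-\log(3x)-2\log\{3(1-x)/2\},\qquad\zeta_u=(3/2)^{1/2}(3x-1).$$

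Hence $\zeta_u\dot\zeta_u=w_u(1+\zeta_u/\sqrt6-\zeta_u^2/3)$, which gives

$$k_1=\frac1{3\sqrt6},\qquad k_2=-\frac{17}{216},\qquad k_3=-\frac{11}{324\sqrt6}.$$

The term $A_u^*$ is constant, because at the relevant parameter values $T$ and $T_{-u}$ are nonsingular linear images of independent gamma variables with fixed shapes. By (10) and (34), every $\theta_u$ equals $11/1296$ for (8), and $35/3888$ for (9). For the unmodified algorithm using (8), therefore,

$$\|\tilde\pi_n-\pi_n\|_{\rm TV}=\frac{11\,\phi(0)}{1296}\Big(\frac{2a}{a+2}\Big)^{1/2}n^{-3/2}+O(n^{-2}).$$

For a lattice example, let $a=d$, and let the coordinates of $X$ be independent Poisson variables with mean one. Then $\Lambda=\mathrm{Id}$, $w_u^2/2=t_u\log t_u-t_u+1$, $\zeta_u=t_u-1$ and $A_u^*=-1/(12t_u)$. Series inversion gives $(k_1,k_2,k_3)=(1/6,-1/72,1/270)$. At $t_u=1$ the last three terms of (10) have derivatives $-1/12$, $1/24$ and $1/24$, which cancel. So $\theta_u=41/2160$ for (8), and $\theta_u=8/405$ for (9). The order $n^{-3/2}$ in Theorem 3.8 is thus exact in both the continuous and the lattice case.
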